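# Towards Understanding How Many Features FixMatch Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

FixMatch provably learns every semantic feature of multi-view data when each class has two features, and Semantic-Aware FixMatch does so more efficiently by masking the feature already learned (Li et al., 2025a). We determine how far this guarantee extends when a class has $L$ equally strong features and strong augmentation may mask $b$ of them. We prove a lower bound on the single-view test error of every adaptive masking policy, and we give a policy, Peak-CutOut, that attains it. The error can vanish if and only if $L\le b+1$. For large $L$, the optimal number of features learned in a class is distributed as the number of random arcs of length $1/b$ needed to cover a circle. Its mean is $2$, $5$ and $71/8$ for $b=1,2,3$ and grows like $b\ln b$, whereas masking only learned features yields $b+1$. The limit comes from waiting for confident pseudo-labels before masking. Supervised learning with Peak-CutOut learns all $L$ features with one mask and no unlabeled data.

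## 1 Introduction

FixMatch (Sohn et al., 2020) is a standard method for semi-supervised learning (SSL). It uses a confident prediction on an unlabeled image as the label of a strongly augmented copy. Li et al. (2025a) explained its advantage over supervised learning (SL) on a convolutional neural network (CNN). In their model each class has two features. SL learns only the one favored by the initialization. FixMatch also learns the other, because augmentation sometimes hides the first. This led them to Semantic-Aware CutOut (SA-CutOut), which hides the learned feature deliberately.

Li et al. remark that their methodology extends to more features. With many features, however, a mask can hide only a few, and the choice of which to hide matters. It is then unclear whether FixMatch still learns every feature, and whether any masking rule can improve on SA-CutOut.

**Contributions.** We answer both questions in a multi-view model that includes features of other classes, feature noise and Gaussian noise.

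Firstly, we bound the accuracy of FixMatch for all masking policies at once. A policy may inspect the entire training history and adapt its masks, thresholds and loss weight. With three features and one mask, every policy has single-view error at least $1/3-o(1)$.

Secondly, we show that the bound is exact. The optimal policy masks features *before* they are learned, so that many of them are learned at the same moment. Their number obeys a circle-covering law.

Finally, we show that the same policy, applied to labeled data from the first iteration, learns every feature. For $L\ge b+2$, SL with one mask therefore generalizes better on single-view data than FixMatch with any policy that uses $b$ masks.

| Mean number of features learned per class, large $L$ | $b=1$ | $b=2$ | $b=3$ | large $b$ |
|---|---|---|---|---|
| FixMatch with SA-CutOut | $2$ | $3$ | $4$ | $b+1$ |
| FixMatch with the best policy | $2$ | $5$ | $71/8$ | $\sim b\ln b$ |
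| SL with Peak-CutOut | $L$ | $L$ | $L$ | $L$ |

## 2 Related Works

**Feature Learning.** Allen-Zhu & Li (2023) introduced the multi-view model, the lottery among features, and the style of induction used below. Shen et al. (2022) and Oh & Yun (2024) showed how augmentation helps to learn rare features, and Chidambaram et al. (2023) analyzed Midpoint Mixup on multi-view data. Closest to this work are Li et al. (2025a) and Li et al. (2025b). The latter proves that SL with partial feature removal learns both of two features. These works analyze prescribed augmentations. We know of no earlier result that optimizes over adaptive ones.

**Adaptive Masking.** Suppressing large activations is an established heuristic. Examples are max-drop (Park & Kwak, 2016), peak suppression (Sun et al., 2020) and, with gradients as scores, self-challenging (Huang et al., 2020). Peak-CutOut belongs to this family, and our contribution is its optimality.

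**Scheduling and Covering.** Our counting argument resembles the workload bound for preemptive scheduling (McNaughton, 1959), and Peak-CutOut resembles the level algorithm (Horvath et al., 1977). The facts about random arcs that we use are due to Stevens (1939) and Flatto & Konheim (1962).

## 3 Problem Setup

Fix integers $q\ge3$, $L\ge2$, $1\le b\le L-1$ and $C\ge2$. Asymptotic notation refers to the number of classes $k\to\infty$, and $\tilde O$ hides polylogarithmic factors. We write $z^+=\max(z,0)$.

### 3.1 Multi-View Data Distribution

Let $v_{i,l}\in\mathbb R^d$, for $i\in[k]$ and $l\in[L]$, be orthonormal features.

**Definition 1.** A sample has a uniform label $y\in[k]$ and $k^2$ patches. It contains the $L$ features of class $y$. Each other feature is included independently with probability $s/k$ and is then called *noisy*. Each included feature $v$ occupies one patch $x_p=z_pv+\zeta_p$. The remaining *background* patches are $x_p=\zeta_p$.

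- In the multi-view distribution $\mathcal D_m$, $z_p=1$ for features of class $y$ and $z_p=c_0$ for noisy features.
- In the single-view distribution $\mathcal D_s$, one uniformly chosen *main* feature of class $y$ has $z_p=1$. The other features of class $y$ have $z_p=k^{-0.01}$, and noisy features have $z_p=\Gamma$.

The noise is $\zeta_p=\sum_v\alpha_{p,v}v+\xi_p$ with $\alpha_{p,v}\in[0,\gamma]$. The $\xi_p$ are independent, with law $\mathcal N(0,\sigma_p^2I)$ on feature patches and $\mathcal N(0,\gamma^2k^2I/d)$ on background patches.

The labeled set $\mathcal Z_l$ and the unlabeled set $\mathcal Z_u$ consist of $N_l$ and $N_u$ independent draws from $(1-\mu)\mathcal D_m+\mu\mathcal D_s$.

### 3.2 FixMatch with a Masking Policy

**Neural Network.** We use the CNN of Li et al. (2025a):
$$F_i(X)=\sum_{r\in[m]}\sum_p\phi(\langle w_{i,r},x_p\rangle),\qquad \mathrm{logit}_i(X)=\frac{e^{F_i(X)}}{\sum_je^{F_j(X)}}.$$
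The smoothed ReLU $\phi$ is defined by $\phi(0)=0$ and $\phi'(z)=\min\{1,(z^+/\varrho)^{q-1}\}$. The kernels are initialized independently from $\mathcal N(0,\sigma_0^2I)$, where $\sigma_0^{q-2}=1/k$. We track the total and the peak correlation with each feature:
$$\Phi_{i,l}=\sum_r\langle w_{i,r},v_{i,l}\rangle^+,\qquad \Lambda_{i,l}=\max_r\langle w_{i,r},v_{i,l}\rangle .$$

**Definition 2.** At iteration $t$, a *policy with budget $b$* chooses a loss weight $\lambda_t\in[0,1]$. For each class $i$, it also chooses a threshold $\tau_{t,i}\in[k^{-1/2},1-s^{-2}]$ and a distribution over sets $M\subset[L]$ with $|M|\le b$. These choices may depend on the data, the features and the whole history.

On a sample with pseudo-label $i$, the augmentation $\mathcal A$ draws $M$ and sets the patches of $v_{i,l}$, $l\in M$, to zero. It may also erase, free of charge, any patches that carry no feature of class $i$.

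**SSL Training.** Let $\hat y=\arg\max_i\mathrm{logit}_i(X)$. FixMatch runs gradient descent with step size $\eta$ on
$$\mathbb E_{\mathcal Z_l}\big[-\ln\mathrm{logit}_y(X)\big]+\lambda_t\,\mathbb E_{\mathcal Z_u,\mathcal A}\big[-\mathbb 1\{\mathrm{logit}_{\hat y}(X)\ge\tau_{t,\hat y}\}\ln\mathrm{logit}_{\hat y}(\mathcal A(X))\big].$$
Pseudo-labels, indicators and masks are held fixed when differentiating. An unlabeled sample is *accepted* when its indicator is one.

Both augmentations formalized by Li et al. (2025a) have budget one. We single out two policies, each with $\lambda_t=1$ and any admissible thresholds.

- **SA-CutOut** masks the features with $\Lambda_{i,l}\ge1$, taking the $b$ largest if there are more than $b$. This extends to budget $b$ the idealization of Li et al., in which learned features are identified exactly.
- **Peak-CutOut** masks the $b$ features with the largest $\Lambda_{i,l}$, however small these values are.

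**Assumption 3.**

(a) $\ln^2k\le m,s\le\mathrm{polylog}(k)$. The parameters $\varrho\le1/(ms^2)$ and $\Gamma\le\ln^{-2}k$ are inverse polylogarithmic. The weight $c_0$ is a constant in $(0,\frac1{10L(C+3)}]$.

(b) $d\ge k^{2C+20}$, $\gamma\le k^{-2C-20}$ and $\sigma_p\le 1/(\sqrt d\ln^4k)$.

(c) $k^5\le N_l,N_u\le\mathrm{poly}(k)$ and $\mu\le1/(k(N_l+N_u))$.

(d) $\eta\le1/k$, and the number of iterations $T$ satisfies $k^2\le\eta T\le k^C$.

Since $C$ is arbitrary, every polynomial training horizon is covered by a suitable instance.

## 4 Main Results

### 4.1 Results on Test Performance

For $D\in\mathbb R^L$, define
$$G_D(S)=\sum_{l}(S-D_l)^+-b\,\big(S-\min_lD_l\big)^+,\qquad K(D)=\#\{l:G_D(D_l)\le0\}.\tag{1}$$
Let $K_{L,b}=K(\ln Z_1,\dots,\ln Z_L)$, where the $Z_l$ are independent exponential variables of mean one. Write $\mathrm{Acc}_m$ and $\mathrm{Acc}_s$ for the test accuracies on $\mathcal D_m$ and $\mathcal D_s$ after $T$ iterations.

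**Theorem 4.** Under Assumption 3, the following hold with probability $1-o(1)$.

**(a) Limit for all policies.** Simultaneously for all policies with budget $b$, FixMatch has $\mathrm{Acc}_m=1-o(1)$ and
$$\mathrm{Acc}_s\le \frac{\mathbb E K_{L,b}}L+o(1).$$

**(b) Peak-CutOut is optimal.** It has $\mathrm{Acc}_s=\mathbb EK_{L,b}/L+o(1)$.

**(c) SA-CutOut** has $\mathrm{Acc}_s=(b+1)/L+o(1)$.

The optimum does not depend on the exponent $q$, and no polynomial amount of unlabeled data changes it. To evaluate it, place independent uniform open arcs of length $1/b$ on a circle of circumference one. Let $\mathsf{Cov}_b$ be the number of arcs needed to cover the circle.

**Theorem 5.**

**(a)** $K_{L,b}\ge b+1$, and $\mathbb EK_{L,b}=L$ if and only if $L=b+1$.

**(b)** For all $L$ and $n$, $\Pr[K_{L,b}\ge n]\le\Pr[\mathsf{Cov}_b\ge n]$. As $L\to\infty$, $K_{L,b}$ converges in distribution to $\mathsf{Cov}_b$, and the means converge. We have $\mathsf{Cov}_1=2$, and for $b\ge2$,
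$$\mathbb E\,\mathsf{Cov}_b=1+\sum_{j=1}^{b-1}(-1)^{j-1}\Big(1-\frac jb\Big)^{j-1}\Big(\frac bj\Big)^{j+1}.$$
This is asymptotic to $b\ln b$ as $b\to\infty$.

**(c)** If $L\to\infty$ with $b\sim cL/\ln L$ for a constant $c>0$, then $\mathbb EK_{L,b}/L\to1-e^{-x}$, where $x$ solves $\int_0^x\frac{1-e^{-u}}u\,du=c$.

With one mask, the single-view accuracy of FixMatch is thus at most $2/L+o(1)$. The two-feature case of Li et al. (2025a) is the largest in which the error can vanish. For a fixed target accuracy in $(0,1)$, the best policy needs $\Theta(L/\ln L)$ masks, while SA-CutOut needs $\Theta(L)$. See Appendices F and G for the proofs.

### 4.2 Results on Feature Learning Process

The initialization determines which features can be learned. Define
$$U(x)=\int_1^x\frac{dz}{\phi'(z)},\qquad D_{i,l}=-U\big(\max\{\Lambda^{(0)}_{i,l},\sigma_0\}\big).$$
The *distance* $D_{i,l}$ measures how much training signal feature $v_{i,l}$ needs. Number the features of each class so that $D_{i,1}\le\dots\le D_{i,L}$, and put $K_i=K(D_{i,1},\dots,D_{i,L})$. Call a feature *learned* if $\Lambda^{(T)}_{i,l}\ge1/4$, and *missed* if $\Lambda_{i,l}^{(T)}\le\tilde O(\sigma_0)$.

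**Theorem 6.** Under Assumption 3, with probability $1-o(1)$, the following hold for all but $o(k)$ classes $i$.

**(a)** Under every policy with budget $b$, all features $l>K_i$ are missed.

**(b)** Under Peak-CutOut, all features $l\le K_i$ are learned.

**(c)** Under SA-CutOut, the features $l\le b+1$ are learned and the others are missed.

See Appendices D and E for the proof. To see the idea, let $S$ be the accumulated training error of a class. A visible feature advances at the same rate as $S$. Once it has covered its distance $D_l$, samples that show it produce almost no error. Feature $l$ must therefore be hidden during an amount $(S-D_l)^+$ of the error.

No pseudo-label is accepted until the first feature arrives, so the total supply of masking is $b(S-D_1)^+$. Comparing demand with supply gives $G_D(S)\le0$. Peak-CutOut reaches equality by holding back the leading features until others catch up.

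### 4.3 Masking Before Confidence

The distances within a class differ by a relative amount of order $1/\ln m$. FixMatch therefore spends almost all of its accumulated error before it places a mask. This suggests masking from the start. By *SL with Peak-CutOut* we mean gradient descent on $\mathbb E_{\mathcal Z_l}[-\ln\mathrm{logit}_y(\mathcal A(X))]$, where $\mathcal A$ uses the true label.

**Theorem 7.** Under Assumption 3, with probability $1-o(1)$, SL with Peak-CutOut learns all $L$ features of all but $o(k)$ classes. Both $\mathrm{Acc}_m$ and $\mathrm{Acc}_s$ are $1-o(1)$. This holds already for $b=1$.

Here every training image shows $L-1$ features, yet the network learns to recognize each feature alone. See Appendices E and F for the proof.

## 5 Conclusion

We found the exact limit of adaptive masking in FixMatch on multi-view data. SA-CutOut is optimal with one mask. With many masks it can be improved by a factor of about $\ln b$, and by no more. Masking the labeled data from the first iteration removes the limit.

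**Limitations.** (a) The features of a class have equal weight and occupy one patch each. The mask distribution is shared by the samples of a class. (b) Noisy features have a small constant weight, whereas the formal definition of Li et al. (2025a) puts some mass near $0.4$. (c) Thresholds below $k^{-1/2}$ are not covered. (d) The results take $k\to\infty$ before $L$ or $b$ grows, and we report no experiments.

## A Induction Hypothesis

Appendices A to C apply both to FixMatch with any policy and to SL with Peak-CutOut. Put $\varepsilon=\ln^{-2}k$, and note that $1/k\le\sigma_0\le k^{-\Omega(1)}$. The symbol $\Delta$ denotes the change over one iteration.

**Good event.** Chernoff and Gaussian tail bounds, with a union bound over polynomially many events, give the following with probability $1-o(1)$.

1. All training samples are multi-view and have $O(s)$ feature patches. In each of $\mathcal Z_l$ and $\mathcal Z_u$, every class has a $(1+o(1))/k$ share. Within a class, a given noisy feature occurs in a fraction at most $2s/k$ of the samples, and a given pair in a fraction at most $2(s/k)^2$.
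2. $\|\zeta_p\|\le2\varepsilon^2$ on feature patches, and $\|\zeta_p\|\le k^{-C-8}$ on background patches. For all features $v$ and distinct training patches $p,p'$, both $|\langle\zeta_p,v\rangle|$ and $|\langle\zeta_p,\zeta_{p'}\rangle|$ are at most $k^{-C-8}$.
3. $|\langle w^{(0)}_{i,r},x\rangle|\le\sigma_0\|x\|\ln k$ whenever $x$ is a feature or some $\zeta_p$. Also $\Lambda_{i,l}^{(0)}\ge\sigma_0$ for all $i,l$.

On this event our analysis of training is deterministic, so it holds for all policies at once.

**Removing the noise.** Gradient descent gives $w_{i,r}=w_{i,r}^{(0)}+\sum_pc_{i,r,p}x_p$, where $p$ runs over all training patches and $\sum_p|c_{i,r,p}|\le2\eta Tk^2\le2k^{C+2}$. Put
$$a_{i,r}(v)=\langle w^{(0)}_{i,r},v\rangle+\sum_{p\text{ carrying }v}c_{i,r,p}z_p .$$
Item 2 gives $|a_{i,r}(v)-\langle w_{i,r},v\rangle|\le2k^{-6}$. From now on, $\Phi$ and $\Lambda$ are computed from $a_{i,r}(v_{i,l})$. The two named policies thus see $\Lambda$ with an error of at most $2k^{-6}$.

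If $|c_{i,r,p}|\le k^{-2}$, then items 2 and 3 give
$$\langle w_{i,r},x_p\rangle=z_pa_{i,r}(v)\pm\varepsilon\sigma_0\ \text{ if $p$ carries $v$},\qquad |\langle w_{i,r},x_p\rangle|\le k^{-5}\ \text{ if $p$ is background}.\tag{2}$$

**Clocks.** The loss at one iteration is a weighted sum of *terms*. Each term is a labeled or accepted sample, possibly with some patches erased. The weights sum to at most 2. A term $X$ of weight $\omega$ and true class $y$ has *charge* $\eta\omega(1-\mathrm{logit}_y(X))$. Summing over the iterations before $t$, define:

- the *clock* $S_i(t)$, the total charge of the terms of class $i$;
- the *exposure* $E_{i,l}(t)$, the total charge of the terms of class $i$ that show $v_{i,l}$;
- $B_{i,l}(t)$, the sum of $\eta\omega\,\mathrm{logit}_i(X)$ over the terms of other classes that show $v_{i,l}$.

Each of these grows by at most $2\eta$ per iteration.

**Induction Hypothesis 8.** For all $i,l,r,p$:

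(a) $\Phi_{i,l}\le(C+3)\ln k$.

(b) $a_{i,r}(v)\le2\sigma_0\ln k$ for every feature $v$ outside class $i$.

(c) $|c_{i,r,p}|\le k^{-2}$.

(d) $\Lambda_{i,l}\ge\sigma_0/2$.

(e) $S_i\le4Lk\varrho^2$.

## B Function Approximation and Gradient Calculations

Claims 9 to 12 assume that Hypothesis 8 holds up to the current iteration.

**Claim 9 (logits).** Let $X$ be a training sample of class $y$. Suppose that the features in $M$ are erased, possibly along with noisy or background patches. Then
$$1-\mathrm{logit}_y(X)=\frac{(1+o(1))\,k}{k+\exp(\sum_{l\notin M}\Phi_{y,l})}.\tag{3}$$
For $i\ne y$,
$$\mathrm{logit}_i(X)\le\frac2k\big(1-\mathrm{logit}_y(X)\big)\exp\Big(c_0\sum_{l:\,v_{i,l}\text{ in }X}\Phi_{i,l}\Big)\le2k^{-0.9}.\tag{4}$$
Every accepted pseudo-label is correct. A sample of class $y$ is accepted only if $\Lambda_{y,l}\ge\varrho$ for some $l$.

*Proof.* By (2) and Hypothesis 8(b), patches with no feature of class $i$ contribute $\tilde O(\sigma_0)$ to $F_i$. We have $0\le z^+-\phi(z)\le\varrho$ and $m\varrho=o(1)$. Hence $F_y=\sum_{l\notin M}\Phi_{y,l}+o(1)$, and for $i\neq y$,
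$$0\le F_i\le c_0\sum_{l:\,v_{i,l}\text{ in }X}\Phi_{i,l}+o(1)\le0.1\ln k+o(1).$$
Only $O(s)$ classes have a feature in $X$, so $\sum_{i\ne y}e^{F_i}=(1+o(1))k$. This gives (3) and (4).

The bound in (4) is below every admissible threshold. If $\Lambda_{y,l}<\varrho$ for all $l$, then $F_y=o(1)$, so $\mathrm{logit}_y\le2/k$ is below it too. ∎

**Claim 10 (charge is spread out).** Suppose that a set of samples contains a fraction at most $f$ of the labeled samples of class $y$, and a fraction at most $f$ of the unlabeled ones. Then its class-$y$ terms have charge $O(s^2f)\Delta S_y$ in one iteration. In FixMatch, if some unlabeled sample of class $y$ is rejected, then $\Delta S_y=\Omega(\eta/(ks^2))$.

*Proof.* By (3), the labeled samples of a class have equal charges up to a factor $1+o(1)$. If all its unlabeled samples are accepted, the same holds for them, since they share the distribution of $M$.

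If one is rejected, then $1-\mathrm{logit}_y>s^{-2}$ on that sample. By (3), the labeled terms of the class then have charge $\Omega(\eta/(ks^2))$. The unlabeled terms from the given set have charge $O(\eta f/k)$. ∎

**Claim 11 (negative gradients).** We have $\Delta B_{i,l}=O(\eta sk^{-1.9})$ and $B_{i,l}\le k^{0.1}$. The iterations with $\Phi_{i,l}\le3$ contribute at most $\varepsilon$ to $B_{i,l}$.

*Proof.* The terms that show $v_{i,l}$ as a noisy feature have total weight at most $4s/k$. So (4) gives the first bound.

Next, split these terms according to whether they contain a second feature of class $i$. Claim 10 and (4) give
$$\Delta B_{i,l}\le O(s^2)\Big(\frac sk\cdot\frac{e^{c_0\Phi_{i,l}}}k+\frac{s^2}{k^2}\,k^{-0.9}\Big)\sum_y\Delta S_y=O\Big(\frac{s^3}{k^2}\Big)e^{c_0\Phi_{i,l}}\sum_y\Delta S_y .$$
Now use $\sum_yS_y=O(k^2\varrho^2)$, $s^3\varrho^2\le\ln^{-6}k$ and $e^{c_0\Phi_{i,l}}\le k^{0.1}$. ∎

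**Claim 12 (progress equals exposure).** Put $u_{i,l}=U(\Lambda_{i,l})$. For some $\delta=\Theta(\varepsilon)$,
$$(1-\delta)\Delta E_{i,l}-2\Delta B_{i,l}\le\Delta u_{i,l}\le(1+\delta)\Delta E_{i,l}.\tag{5}$$

*Proof.* All labels in use are correct. So a term of class $y$ that shows patch $p$ changes $c_{i,r,p}$ by
$$\eta\omega\,(\mathbb 1\{i=y\}-\mathrm{logit}_i)\,\phi'(\langle w_{i,r},x_p\rangle).\tag{6}$$
Drop the indices $i,l$. By (2), every $a_{i,r}(v_{i,l})$ rises by at most $\phi'(\Lambda+\varepsilon\sigma_0)\Delta E$. The largest one changes by at least $\phi'(\Lambda-\varepsilon\sigma_0)\Delta E-\phi'(\Lambda)\Delta B$, because $c_0\Lambda+\varepsilon\sigma_0\le\Lambda$. Since $\varepsilon\sigma_0\le2\varepsilon\Lambda$, we get
$$(1-O(\varepsilon))\Delta E-\Delta B\le\frac{\Delta\Lambda}{\phi'(\Lambda)}\le(1+O(\varepsilon))\Delta E .$$
Also $\phi'(\Lambda)\le\Lambda/\varrho$, so $|\Delta\Lambda|=O(\eta\Lambda/\varrho)\le\varepsilon\Lambda$. The mean value theorem then gives $\Delta u=(1\pm O(\varepsilon))\Delta\Lambda/\phi'(\Lambda)$. ∎

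Write $\Lambda^{(0)}_{i,l}=\sigma_0g$, where $1\le g\le\ln k$. Integration gives
$$D_{i,l}=-u_{i,l}(0)=\frac{k\varrho^{q-1}}{(q-2)g^{q-2}}+O(1),\qquad\text{so}\qquad \frac{k}{\mathrm{polylog}(k)}\le D_{i,l}\le2k\varrho^2.\tag{7}$$

**Lemma 13.** Hypothesis 8 holds at every $t\le T$. Moreover:

(i) $E_{i,l}(t)\le(1+O(\varepsilon))D_{i,l}$.

(ii) If $\Lambda_{i,l}^{(t)}\ge\varrho$, then $E_{i,l}(t)\ge(1-O(\varepsilon))D_{i,l}$ and $E_{i,l}(T)-E_{i,l}(t)=O(k^{0.1})$.

(iii) If $E_{i,l}(t)\le(1-\sqrt\varepsilon)D_{i,l}$, then $\Lambda_{i,l}^{(t)}=\tilde O(\sigma_0)$.

*Proof.* The hypothesis holds at $t=0$. Assume it up to $t$, so that $S_i(t+1)=O(k\varrho^2)$. We verify each part at $t+1$.

(a) We have $\Delta\Phi_{i,l}\le m\Delta E_{i,l}\le2m\eta$. When $\Phi_{i,l}\ge(C+2)\ln k$, (3) gives $\Delta E_{i,l}\le4\eta k^{-C-1}$. All such iterations together add at most $4m/k$.

(b) Only terms of class $i$ that contain $v$ can increase $a_{i,r}(v)$. By Claim 10, the total increase is at most $O(s^3/k)\,S_i\,\phi'(3\sigma_0\ln k)=\tilde O(\sigma_0/k)$.

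(c) By (6), $|c_{i,r,p}|$ is at most the total charge of one sample. Claim 10 with $f=O(k^{-4})$ bounds this by $\tilde O(k^{-3})$.

(d) Summing (5) gives $u_{i,l}\ge U(\sigma_0)-2k^{0.1}$. This exceeds $U(\sigma_0/2)$, since $U(\sigma_0)-U(\sigma_0/2)=\Omega(k\varrho^{q-1})$.

(e) Summing (5) also gives $(1-\delta)E_{i,l}\le D_{i,l}+u_{i,l}+2k^{0.1}$, and $u_{i,l}\le(C+3)\ln k$ by (a). With (7), this proves (i). Every term shows some feature of its class, because $b<L$. Hence $S_i\le\sum_lE_{i,l}\le4Lk\varrho^2$.

For (ii), note that $u_{i,l}(t)\ge-1$. Sum the upper bound in (5) before $t$, and the lower bound after $t$.

For (iii), (5) gives $-u_{i,l}(t)\ge\sqrt\varepsilon D_{i,l}/2\ge k/\mathrm{polylog}(k)$. Now use $-U(x)\le1+x^{-(q-2)}$. ∎

## C Useful Claims on the Initialization

Fix a class and drop its index. Write $G=G_D$. This function is zero up to $D_1$, has slope $n-b$ on $(D_n,D_{n+1})$, and has slope $L-b$ after $D_L$. Hence
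$$G\text{ is $L$-Lipschitz},\qquad G\le0\text{ on }(-\infty,D_{b+1}],\qquad G\text{ is increasing on }[D_{b+1},\infty).\tag{8}$$

For each feature $l$, let $r_l$ be the kernel with the largest initial correlation. Put
$$\Lambda_l'=\max\Big\{\sigma_0,\max_{r\ne r_l}a_r(v_l)\Big\},\qquad D_l'=-U(\Lambda_l'^{(0)}).$$
With $\kappa=\varepsilon^{1/3}$, call the class *separated* if:

- $D_L-D_1\le D_1/(2L)$;
- $D_{n+1}-D_n\ge\kappa D_1$ for all $n<L$, and $D_l'\ge(1+\kappa)D_l$ for all $l$;
- $|G(D_n)|\ge\kappa D_1$ for all $n\ge b+2$.

**Claim 14.** With probability $1-o(1)$, all but $o(k)$ classes are separated and $\frac1k\sum_iK_i=\mathbb EK_{L,b}+o(1)$.

*Proof.* Let $g>g'$ be the two largest of $m$ independent standard Gaussians. There are constants $\beta\sim\sqrt{2\ln m}$ such that $\beta(g-\beta,g'-\beta)$ converges in distribution to $(-\ln Z,-\ln(Z+Z'))$. Here $Z$ and $Z'$ are independent exponentials of mean one (Leadbetter et al., 1983, Chapters 1 and 2).

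Put $D_*=k\varrho^{q-1}\beta^{-(q-2)}/(q-2)$. By (7), before the features are reordered,
$$\frac{\beta^2}{q-2}\Big(\frac{D_l}{D_*}-1,\ \frac{D'_l}{D_*}-1\Big)\Longrightarrow\big(\ln Z_l,\ \ln(Z_l+Z_l')\big).$$
These pairs are independent over features and classes, by orthonormality.

An increasing affine map applied to both $D$ and $S$ multiplies $G_D(S)$ by its slope. The limiting variables are almost surely distinct. For $n\ge b+2$, $G(D_n)$ is a linear form in the ordered distances, with coefficient $n-1-b\neq0$ on $D_n$. Its rescaled limit is therefore almost surely nonzero.

Since $\beta\to\infty$ and $\kappa\beta^2\to0$, a class is separated with probability $1-o(1)$. The continuous mapping theorem gives $K_i\Rightarrow K_{L,b}$. The inequalities of Markov and Chebyshev finish the proof. ∎

**Claim 15 (progress is retained).** In a separated class:

(i) $\Phi_l\le\Lambda_l+o(1)$ at all times.

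(ii) Once $\Lambda_l\ge1/2$, it stays at least $1/3$.

(iii) If $\Lambda_l^{(t)}\le1$, then $B_l(t)\le\varepsilon$.

*Proof.* As in Claim 12, $\Delta\Lambda_l'\le(1+O(\varepsilon))\phi'(\Lambda_l')\Delta E_l$. Since $U$ is increasing and concave, $\Delta U(\Lambda_l')\le(1+O(\varepsilon))\Delta E_l$. Separation and Lemma 13(i) give $-U(\Lambda_l')\ge\kappa D_l/2$. So $\Lambda_l'=\tilde O(\sigma_0)$, which proves (i).

By (i) and Claim 11, the iterations with $\Lambda_l\le2$ contribute at most $\varepsilon$ to $B_l$. By (5), $u_l$ falls by at most $2\varepsilon$ over any run of such iterations. Since $U'\ge1$, the same is true of $\Lambda_l$. A single iteration changes $\Lambda_l$ by $O(\eta)$.

This proves (ii). It also shows that $\Lambda_l$ cannot return to $1$ after exceeding $2$, which gives (iii). ∎

## D Proof for Arbitrary Policies

*Proof of Theorem 6(a).* Fix a separated class. Let $V(t)$ be the total charge of its augmented terms before iteration $t$. In FixMatch these are the unlabeled terms. Each hides at most $b$ features of the class, so
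$$\sum_l(S-E_l)\le bV.\tag{9}$$
Lemma 13(i) and $E_l\le S$ give $S-E_l\ge(S-D_l)^+-O(\varepsilon D_1)$.

When the first sample of the class is accepted, some $\Lambda_l\ge\varrho$ by Claim 9. By Lemma 13(ii), the clock is then already at least $(1-O(\varepsilon))D_1$. Hence $V\le(S-D_1)^++O(\varepsilon D_1)$. Substituting both bounds in (9) gives
$$G(S(T))\le O(\varepsilon D_1).$$

Let $n>K_i$. Then $n\ge b+2$ by (8), and $G(D_n)\ge\kappa D_1$ by separation. If $S(T)\ge(1-\sqrt\varepsilon)D_n$, then (8) gives $G(S(T))\ge(\kappa-2L\sqrt\varepsilon)D_1$, a contradiction. So $E_n(T)\le S(T)<(1-\sqrt\varepsilon)D_n$, and feature $n$ is missed by Lemma 13(iii). ∎

## E Proof for SA-CutOut and Peak-CutOut

Fix a separated class. We consider FixMatch with either named policy, and SL with Peak-CutOut. Let $t^*$ be the first time at which $b+1$ features have $\Lambda_l\ge1$.

**Claim 16.** Before $t^*$ we have $\Delta S=\Omega(\eta/(ks^2))$ and $\Delta B_l\le k^{-0.8}\Delta S$. Moreover $\eta t^*=o(k^2)$, so $t^*\le T$.

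*Proof.* Before $t^*$, every feature that the policy leaves visible has $\Lambda_l\le2$. Otherwise it and the $b$ masked features would all exceed $1$. By Claim 15(i) and (3), every augmented term then has $1-\mathrm{logit}_y\ge1/2$.

Thus $\Delta S=\Omega(\eta/k)$ in SL, and also in FixMatch when all samples of the class are accepted. In the remaining case, Claim 10 gives the stated bound. The bound on $\Delta B_l$ follows from Claim 11. Finally, Hypothesis 8(e) gives $\eta t^*=O(k^2s^2\varrho^2)$. ∎

*Proof of Theorem 6(c).* SA-CutOut does not mask feature $j$ before $\Lambda_j$ reaches $\varrho$. Until then $E_j=S$. So by Lemma 13(i), if the clock passes a level $(1+O(\varepsilon))D_{b+1}$, each of the features $1,\dots,b+1$ has already reached $\varrho$.

Every term shows one of these features. By Lemma 13(ii), the clock then gains only $O(k^{0.1})$ more. Thus $S(T)\le(1+O(\varepsilon))D_{b+1}$. By separation and Lemma 13(iii), all features $n\ge b+2$ are missed. By Claims 16 and 15(ii), the other $b+1$ are learned. ∎

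We turn to Peak-CutOut. Put $h=1/(2L+2)$. By pigeonhole, some interval $(\theta,\theta+h)\subset[1/2,1]$ contains none of the $L$ values $\Lambda_l^{(t^*)}$. Let
$$A=\{l:\Lambda_l^{(t^*)}\ge\theta+h\}.$$
Then $|A|\ge b+1$, and every feature in $A$ is learned by Claim 15(ii).

**Lemma 17 (no mask is wasted).** Before $t^*$, no term of the class has a feature outside $A$ masked.

*Proof.* Suppose otherwise. Let $t_1<t^*$ be the last iteration with such a term. Let $M$ be the mask at $t_1$, and pick $l\in M\setminus A$.

Over the iterations $t_1,\dots,t^*-1$, let $W$ be the charge of the class. Let $W'$ be the charge of its augmented terms, and $H_j$ the charge of its terms that hide feature $j$. Then
$$\sum_jH_j=bW',\qquad H_j\le W'\text{ for all }j,\qquad H_j\le2\eta\text{ for }j\notin A.\tag{10}$$

Take any $j\in A\setminus M$. Such a $j$ exists because $|A|>b$. Since $l$ was masked and $j$ was not, $\Lambda_j^{(t_1)}\le\Lambda_l^{(t_1)}+4k^{-6}$. As $U'\le k^2$ on $[\sigma_0/2,\infty)$, this gives $u_j(t_1)\le u_l(t_1)+\varepsilon$. On the other hand, $u_j(t^*)\ge u_l(t^*)+h$. By (5), and by Claim 15(iii) applied to $l$,
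$$\begin{aligned}(1+\delta)(W-H_j)&\ge u_j(t^*)-u_j(t_1)\\&\ge u_l(t^*)-u_l(t_1)+h-\varepsilon\\&\ge(1-\delta)(W-2\eta)+h-3\varepsilon .\end{aligned}$$
Hence $H_j+h/2\le2\delta W$. In particular, $W=\Omega(\ln^2k)$.

The set $A\cap M$ has at most $b-1$ elements. So (10) gives
$$bW'\le(b-1)W'+L(2\delta W+2\eta),$$
that is, $W'=o(W)$. In SL we have $W'=W$, a contradiction.

In FixMatch, a sample of the class is accepted at $t_1$. By Claim 9, some feature $j_0$ has $u_{j_0}(t_1)\ge-1$. Every labeled term shows $j_0$, so its exposure over these iterations is at least $W-W'$. Then (5) and Claim 16 give
$$W-W'\le O(\ln k)+O(k^{-0.8}W)=o(W).$$
This again contradicts $W'=o(W)$. ∎

Peak-CutOut always hides exactly $b$ features, so (9) is an equality. Evaluate it at $t^*$, and write $S^*=S(t^*)$. Lemma 17 gives $E_l=S^*$ for $l\notin A$. Lemma 13(ii) gives $E_j\ge D_j-O(\varepsilon D_1)$ for $j\in A$. Therefore
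$$bV(t^*)\le\sum_l(S^*-D_l)^++O(\varepsilon D_1).\tag{11}$$
With Lemma 13(i), the same two facts give
$$D_j-O(\varepsilon D_1)\le S^*\le D_n+O(\varepsilon D_1)\qquad\text{for all }j\in A,\ n\notin A.\tag{12}$$

*Proof of Theorem 6(b).* The labeled terms all show feature 1, so their total charge is at most $E_1\le(1+O(\varepsilon))D_1$. Hence $V(t^*)\ge(S^*-D_1)^+-O(\varepsilon D_1)$, and (11) gives $G(S^*)\ge-O(\varepsilon D_1)$.

Suppose that some $n\le K_i$ lies outside $A$. By (12) and separation, every $j\in A$ satisfies $j<n$. So $n\ge b+2$ and $S^*\ge D_{b+1}-O(\varepsilon D_1)$. Now (8), (12) and separation give
$$G(S^*)\le G(D_n)+O(\varepsilon D_1)\le-\kappa D_1/2,$$
a contradiction. ∎

*Proof of the first statement of Theorem 7.* In SL every term is augmented, so $V(t^*)=S^*$. If some feature lies outside $A$, then (11), (12) and separation give
$$D_1-O(\varepsilon D_1)\le bS^*\le L(D_L-D_1)+O(\varepsilon D_1)\le D_1/2+O(\varepsilon D_1).$$
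This is impossible, so $A=[L]$. ∎

## F Proof of the Results on Test Performance

**Claim 18.** Consider FixMatch with any policy, or SL with Peak-CutOut. Every separated class has $\max_l\Lambda_l^{(T)}\ge1/3$ and $\sum_l\Phi_l^{(T)}\ge0.8\ln k$.

*Proof.* In SL, let $t^\circ=t^*$. In FixMatch, let $t^\circ$ be the first time at which some $\Lambda_l\ge1$. Before that time the labeled charge is $\Omega(\eta/k)$ per iteration, by Claim 15(i) and (3). So $\eta t^\circ=o(k^2)$ in both cases, and Claim 15(ii) gives the first bound.

After $t^\circ$, every labeled term shows a feature that had $\Lambda_l\ge1$ at $t^\circ$. By Lemma 13(ii), the remaining labeled charge is $O(k^{0.1})$.

An iteration with $\sum_l\Phi_l\le0.9\ln k$ has labeled charge $\Omega(\eta/k)$, by (3). So there are only $O(k^{1.1}/\eta)$ such iterations after $t^\circ$, and the sum exceeds $0.9\ln k$ at some time in $[t^\circ,T]$. In each iteration the sum loses at most $m\sum_l\Delta B_l=O(\eta msk^{-1.9})$. After the last time it exceeds $0.9\ln k$, it therefore loses $o(1)$ in total. ∎

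*Proof of Theorem 4 and the rest of Theorem 7.* With probability $1-o(1)$, a fresh sample has a separated label, has $O(s)$ feature patches, and satisfies items 2 and 3 of the good event. This event does not involve the policy. On it, (2) holds for the patches of the fresh sample.

For a multi-view sample, Claim 18 and the computation in Claim 9 give $F_y\ge0.8\ln k-o(1)$, and $F_j\le0.1\ln k+o(1)$ for $j\ne y$. The sample is classified correctly.

Now take a single-view sample. For $j\ne y$ we have $F_j\le\Gamma L(C+3)\ln k+o(1)=o(1)$. If the main feature is learned, then $F_y\ge1/4-o(1)$, and the sample is classified correctly.

If the main feature is missed, then $F_y=\tilde O(\sigma_0+k^{-0.01})$. By Claims 14 and 18, at least $k/2$ other classes have a feature with $\Lambda\ge1/3$. One of these occurs as a noisy feature with probability at least $1-(1-s/k)^{k/2}=1-o(1)$. Its class $j$ has $F_j\ge\phi(\Gamma/4)\ge1/\mathrm{polylog}(k)$, so the sample is misclassified.

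The stated accuracies now follow from Theorem 6, the first statement of Theorem 7, and Claim 14. ∎

## G Proof of Theorem 5

Let $Z_{(1)}<\dots<Z_{(L)}$ be the order statistics. By (1) and (8), for $2\le n\le L$,
$$K_{L,b}\ge n\iff\sum_{j<n}\ln\frac{Z_{(n)}}{Z_{(j)}}\le b\,\max_{j<n}\ln\frac{Z_{(n)}}{Z_{(j)}}.\tag{13}$$

**(a)** The inequality always holds for $n\le b+1$. If $L\ge b+2$, it fails for $n=L$ whenever the $L-1$ summands are nearly equal. This event has positive probability.

**(b)** Condition on $Z_{(n)}=z$. In random order, the summands in (13) are independent variables $Y_1,\dots,Y_{n-1}$ with
$$\Pr[Y_j>y]=\frac{1-\exp(-ze^{-y})}{1-e^{-z}}=:e^{-R(y)}.$$
Here $R'(y)=x/(e^x-1)$ with $x=ze^{-y}$. Thus $R$ is convex, $R(0)=0$, and $z/(e^z-1)\le R'\le1$.

The variables $Q_j=R(Y_j)$ are independent exponentials of mean one. Since $R(y)/y$ is increasing and obeys the same bounds as $R'$,
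$$\frac{\sum_jQ_j}{\max_jQ_j}\le\frac{\sum_jY_j}{\max_jY_j}\le\frac{e^z-1}z\cdot\frac{\sum_jQ_j}{\max_jQ_j}.\tag{14}$$

The ratios $Q_j/\sum_{j'}Q_{j'}$ are distributed as the gaps between $n-1$ uniform points on the circle. Open arcs of length $1/b$ starting at these points fail to cover exactly when some gap is at least $1/b$. Hence
$$\Pr\Big[\sum_jQ_j\le b\max_jQ_j\Big]=\Pr[\mathsf{Cov}_b\ge n].$$
The left inequality in (14) now gives the stochastic bound.

As $L\to\infty$ with $n$ fixed, $Z_{(n)}\to0$ in probability. For $n\ge b+2$, the event $\sum_jQ_j=b\max_jQ_j$ has probability zero, so (14) gives $\Pr[K_{L,b}\ge n]\to\Pr[\mathsf{Cov}_b\ge n]$. For $n\le b+1$, both probabilities equal one. The means converge by dominated convergence.

Two open arcs of length one almost surely cover the circle, and one does not, so $\mathsf{Cov}_1=2$. For $b\ge2$ and $n\ge1$, the formula of Stevens (1939) states that
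$$\Pr[\mathsf{Cov}_b>n]=\sum_{j=1}^{b-1}(-1)^{j-1}\binom nj\Big(1-\frac jb\Big)^{n-1}.$$
Summing over $n$, with $\sum_n\binom njx^{n-1}=x^{j-1}/(1-x)^{j+1}$, gives the mean. The asymptotic $\mathbb E\,\mathsf{Cov}_b\sim b\ln b$ is due to Flatto & Konheim (1962).

**(c)** Let $G$ be built from $(\ln Z_l)_{l\le L}$, and fix $x'>0$. We have $\ln Z_{(1)}=-\ln L+O_P(1)$. By the law of large numbers,
$$\frac{G(\ln x')}L\longrightarrow\mathbb E\Big(\ln\frac{x'}{Z_1}\Big)^+-c=\int_0^{x'}\frac{1-e^{-u}}u\,du-c$$
in probability. The limit is strictly increasing in $x'$ and vanishes at $x$. By (8), the set $\{G\le0\}$ is a half-line, so its endpoint converges in probability to $\ln x$. Therefore $K_{L,b}/L\to\Pr[Z_1\le x]=1-e^{-x}$ in probability. Since $K_{L,b}/L\le1$, the means converge as well. ∎
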